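# Fractional order memory accelerates the gradient method: exact rates and a sharp limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what an order $1<\alpha<2$ can do for the gradient method on general convex functions. An explicit fractional order gradient method with a constant step size is proposed. Its last iterate converges at the rate $O(k^{-\alpha})$ on every smooth convex function with bounded sublevel sets, in every dimension. The Caputo gradient flow has the corresponding rate. On a bounded feasible set the bound holds from an arbitrary history, so no restart is needed when the objective changes. We then find the limit of all linear methods whose coefficients do not depend on time, even with unlimited memory. A regular rate $r(k)$ is attainable if and only if $\sum_k k^{-2}r(k)^{-1/2}<\infty$. Thus $k^{-2}\log^{2+\varepsilon}k$ is attainable and $k^{-2}\log^2k$ is not. If only the initial distance to a minimizer is bounded, the exact exponent falls from $\alpha$ to $2-\alpha$, and no time-invariant method improves on $1/k$.

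## I. Introduction

A fractional derivative remembers the whole past of a signal, with weights that decay like a power. It has long been hoped that this memory makes optimization faster, and in particular that an order between one and two improves on the ordinary gradient.

On a smooth convex function the gradient method (GM) has error $O(1/k)$ after $k$ steps. Nesterov's method [1] reaches the optimal $O(1/k^2)$, but its momentum depends on the number of steps since the start. Arjevani and Shamir [2] showed that methods with constant coefficients and finite memory cannot improve on the exponent of GM.

Several fractional order gradient methods (FOGMs) have been studied. Chen, Wei and Wang [3] truncated a Caputo derivative in the decision variable. For scalar functions they analyzed convergence to a neighborhood of the minimizer, and they reported faster convergence for $1<\alpha<2$. Their discussion of the rate is qualitative. Aggarwal [4] proved rates for related methods, which at best equal those of GM.

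A second approach takes the fractional derivative in time. The theory for general convex functions in [5], [6] concerns orders at most one, which give no acceleration. The closest work is that of Yarotsky [7], who showed that stationary algorithms with power-law memory improve the convergence exponent on quadratic problems by a factor approaching two. That analysis is spectral and does not apply to other convex functions.

We ask whether an order above one accelerates minimization of general convex functions. We take the derivative in time, so our iteration differs from that of [3]. The answer has three parts.

1. In terms of the diameter of the feasible set or of the initial sublevel set, order $\alpha$ gives the rate $k^{-\alpha}$ (Theorem 1). To our knowledge this is the first linear time-invariant method with an accelerated rate on general smooth convex functions.
2. In terms of the initial distance alone, the exact rate is $k^{-(2-\alpha)}$, and no amount of memory beats $1/k$ (Theorem 2). The example responsible for this is not quadratic.
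3. A series test identifies, up to universal constants, which regular rates time-invariant methods can attain (Theorem 3). For $3/2\le\alpha<2$, the fractional method has the best possible constant for its rate, up to a universal factor.

Section II introduces the method and Section III proves its rates. Section IV treats general memory kernels. Section V covers the $p$-order classes of [3]. Examples appear in Section VI and conclusions in Section VII. Numerical constants are not optimized.

## II. Preliminaries and proposed FOGM

Throughout, $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $|\cdot|$ is the Euclidean norm. The set $\mathcal X$ is closed and convex, with projection $\Pi$. The point $x^*$ minimizes $f$ on $\mathcal X$, and $f^*=f(x^*)$.

**Definition 1.** The function $f$ has a *$p$-order Lipschitz continuous gradient* with constant $\mu$ if $|\nabla f(x)-\nabla f(y)|\le\mu|x-y|^p$ for all $x,y$. It is *$L$-smooth* if this holds with $p=1$ and $\mu=L$.

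Fix $1<\alpha<2$ and put $\gamma=2-\alpha$. The Caputo gradient flow ${}^{\rm C}_0\mathscr D_t^\alpha x=-\nabla f(x)$, with $x(0)=x_0$ and $\dot x(0)=0$, is the integral equation

$$x(t)=x_0-\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}\nabla f(x(s))\,ds.\tag{1}$$

It has a unique continuous solution when $f$ is $L$-smooth [8].

Write $\Delta_k=x_k-x_{k-1}$. A *kernel* is a sequence $c_1\ge c_2\ge\dots\ge0$ with $\sum c_j\le1$. For a step size $\rho>0$, consider

$$y_k=x_k+\sum_{j\ge1}c_j\Delta_{k+1-j},\qquad x_{k+1}=\Pi\big(y_k-\rho\nabla f(y_k)\big),\qquad k\ge0.\tag{2}$$

The *history* $(x_k)_{k\le0}$ is a bounded sequence in $\mathcal X$. The method starts *at rest* if the history is constant. The proposed FOGM is (2) with

$$1-\sum_{j\ge1}c_jz^j=(1-z)^{\alpha-1}.\tag{3}$$

Then $x_{k+1}-y_k$ is the Grünwald–Letnikov difference of order $\alpha$ of the iterates, a standard discretization of the fractional derivative [9]. Order one gives GM, and order two gives Nesterov's iteration with momentum one.

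For any kernel define

$$q_w=1-\sum_{j=1}^wc_j,\qquad M_w=\sum_{j=0}^{w-1}q_j,\qquad \tau_w=\frac{M_w}{q_w}\ge w .$$

Both $M_w$ and $\tau_w$ are nondecreasing. For (3) we have $q_w=\prod_{i=1}^w(i-1+\gamma)/i$. Hence, for $w\ge1$,

$$c_{w+1}=\frac{(1-\gamma)q_w}{w+1},\qquad \tau_w=\frac w\gamma,\qquad w^\gamma\le M_w=\prod_{i=1}^{w-1}\Big(1+\frac\gamma i\Big)\le2w^\gamma.\tag{4}$$

The first formula also holds for $w=0$, so (3) is a kernel. The last bounds follow from $(k+1)^\nu\le\prod_{i=1}^k(1+\nu/i)\le2k^\nu$, valid for $0<\nu<1$ and $k\ge1$.

**Definition 2.** A *time-invariant method* is given by an arbitrary real sequence $(a_j)_{j\ge1}$ through

$$y_k=y_0-\frac1L\sum_{j=1}^ka_j\nabla f(y_{k-j}).\tag{5}$$

Take $\mathcal X=\mathbb R^n$. The method has *diameter rate* $r$ if

$$f(y_k)-f^*\le r(k)LD^2\qquad(k\ge1)$$

for every dimension, every $L$-smooth convex $f$, and every $y_0$ for which $\{f\le f(y_0)\}$ has finite diameter $D$. It has *distance rate* $r$ if the bound holds, whenever a minimizer $x^*$ exists, with $R=|y_0-x^*|$ in place of $D$.

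The *standard case* means that $\mathcal X=\mathbb R^n$, $f$ is $L$-smooth, $\rho\le1/L$, and the start is at rest. Put $A(z)=\sum_{j\ge1}a_jz^j$. In the standard case with $\rho=1/L$, taking generating functions shows that (2) is (5) with

$$1+A(z)=\frac1{(1-z)\big(1-\sum_j c_jz^j\big)} .$$

For the FOGM, $1+A(z)=(1-z)^{-\alpha}$, so $a_j=\prod_{i=1}^j\big(1+\frac{\alpha-1}i\big)$.

**Remark 1.** The class (5) contains GM, the heavy-ball method and Nesterov's method with constant momentum. Rates in Definition 2 are measured at the points where gradients are evaluated.

## III. Properties analysis of FOGM

Put $\xi_k=x_k-x^*$ and $e_k=2\rho(f(x_k)-f^*)\ge0$. For the upper bounds we assume that, for some $\delta\ge0$ and all $x,y$,

$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\frac{|x-y|^2}{2\rho}+\delta.\tag{6}$$

If $f$ is $L$-smooth and $\rho\le1/L$, we take $\delta=0$. Part (a) of the next lemma is the usual projected gradient inequality [10], [11].

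**Lemma 1.** For any kernel the following hold.

(a) For $u\in\mathcal X$ and $k\ge0$,
$$2\rho\big(f(x_{k+1})-f(u)\big)\le|y_k-u|^2-|x_{k+1}-u|^2+2\rho\delta .$$

(b) Let $0\le w<m\le\infty$. If the points $x_{k-j}$, $w\le j\le m$, lie in a set of diameter $D$, then
$$\Big|\sum_{w<j\le m}c_j\Delta_{k+1-j}\Big|\le c_{w+1}D .$$

*Proof.* (a) The point $x_{k+1}$ minimizes $Q(x)=f(y_k)+\langle\nabla f(y_k),x-y_k\rangle+|x-y_k|^2/(2\rho)$ on $\mathcal X$. Hence $Q(x_{k+1})\le Q(u)-|x_{k+1}-u|^2/(2\rho)$. Apply (6) on the left and convexity on the right.

(b) Replace $c_j$ by zero for $j>m$. The sum then equals $\sum_{j>w}(c_j-c_{j+1})(x_{k-w}-x_{k-j})$. Its coefficients are nonnegative and add up to $c_{w+1}$. ∎

### A. Convergence capability

**Lemma 2.** In the standard case:

(a) for any kernel, $f(x_k)\le f(x_0)$ for all $k$;

(b) for the FOGM, $|\xi_k|\le6Rk^{\alpha-1}$ for $k\ge1$, where $R=|\xi_0|$.

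*Proof.* (a) Lemma 1(a) with $u=x_k$ and Jensen's inequality give
$$e_{k+1}+|\Delta_{k+1}|^2\le e_k+\sum_{j\ge1}c_j|\Delta_{k+1-j}|^2 .$$
Since $c_j+q_j=q_{j-1}$, the quantity $e_k+\sum_{j\ge0}q_j|\Delta_{k-j}|^2$ is nonincreasing. Its initial value is $e_0$.

(b) Put $v_k=\xi_k-\sum_{j=1}^kc_j\xi_{k-j}$ and choose $u=\sum_{j=1}^{k+1}c_jx_{k+1-j}+q_{k+1}x^*$. Then $x_{k+1}-u=v_{k+1}$ and $y_k-u=v_k-c_{k+1}\xi_0$. Lemma 1(a) and convexity give
$$e_{k+1}+|v_{k+1}|^2\le\sum_{j=1}^{k+1}c_je_{k+1-j}+(|v_k|+c_{k+1}R)^2 .$$
Therefore $N_k=\big(\sum_{j=0}^kq_je_{k-j}+|v_k|^2\big)^{1/2}$ satisfies $N_{k+1}\le N_k+c_{k+1}R$. Since $N_0\le\sqrt2R$, we get $|v_k|\le3R$.

Finally, $\sum\xi_kz^k=(1-z)^{1-\alpha}\sum v_kz^k$. The coefficients of $(1-z)^{1-\alpha}$ are nonnegative, and those of degree at most $k$ add up to $a_k\le2k^{\alpha-1}$. ∎

### B. Convergence rate

Cut the memory at a length $w$. The recent part acts as momentum with friction $q_w$, and by Lemma 1(b) the older part is only a small force. The cut is made in the analysis alone, so one run of the method can be studied at all lengths $w$ in turn.

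Say that *condition* $\mathrm C(w,D)$ holds if $q_w>0$, $|\xi_k|\le D$ for $k\ge-w$, and

$$\Big|\sum_{j>w}c_j\Delta_{k+1-j}\Big|\le\frac{q_wD}w\qquad(k\ge0).$$

Define

$$E_k^w=e_k+\sum_{j=0}^{w-1}q_j|\Delta_{k-j}|^2,\qquad H_w=\frac{M_wD^2}{w^2}+\rho\delta\tau_w .$$

**Lemma 3.** Under $\mathrm C(w,D)$, for $k\ge l\ge0$,
$$E_k^w\le8e^{-(k-l)/(4\tau_w)}E_l^w+49H_w .$$

*Proof.* Write $q=q_w$, $M=M_w$ and $\theta=q/(4M)\le1/(4w)$. Put $W_k=\Delta_k+\theta\xi_{k-1}$. As in the analysis of Nesterov's method, take $u=(1-\theta)x_k+\theta x^*$, so that $x_{k+1}-u=W_{k+1}$. For $1\le j\le w$,
$$\Delta_{k+1-j}+\theta\xi_k=W_{k+1-j}+\theta\sum_{i=1}^j(W_{k+1-i}-\theta\xi_{k-i}).$$
Multiplying by $c_j$ and summing gives
$$y_k-u=\sum_{i=1}^wb_iW_{k+1-i}+Z_k,\qquad b_i=c_i+\theta(q_{i-1}-q)\ge0,$$
where
$$Z_k=\theta q\,\xi_k-\theta^2\sum_{i=1}^w(q_{i-1}-q)\xi_{k-i}+\sum_{j>w}c_j\Delta_{k+1-j}.$$
We have
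$$\sum_{i=1}^w b_i\le1-q+\theta M=1-\frac{3q}4,\qquad |Z_k|\le\Big(\theta q+\theta^2M+\frac qw\Big)D\le\frac{21qD}{16w}.$$
By Jensen's inequality,
$$|y_k-u|^2\le\sum_{i=1}^wb_i|W_{k+1-i}|^2+\frac{4|Z_k|^2}{3q}\le\sum_{i=1}^wb_i|W_{k+1-i}|^2+\frac{3qD^2}{w^2}.$$
Lemma 1(a) and convexity now give

$$e_{k+1}+|W_{k+1}|^2\le(1-\theta)e_k+\sum_{i=1}^wb_i|W_{k+1-i}|^2+12\theta H_w.\tag{7}$$

Let $\beta_i=q_i-2\theta M_i$ for $0\le i\le w$. Then $\beta_0=1$ and $q_i/2\le\beta_i\le q_i$. For $i\ge1$,
$$b_i+\beta_i\le\beta_{i-1}-\theta q_{i-1}\le(1-\theta)\beta_{i-1}.$$
Thus (7) shows that $V_k=e_k+\sum_{i=0}^{w-1}\beta_i|W_{k-i}|^2$ obeys $V_{k+1}\le(1-\theta)V_k+12\theta H_w$. Consequently
$$V_k\le e^{-\theta(k-l)}V_l+12H_w .$$
Since $|W_j-\Delta_j|\le\theta D$ and $2\theta^2MD^2\le H_w/8$, we also have $V_l\le2E_l^w+H_w/8$ and $E_k^w\le4V_k+H_w/8$. These three inequalities prove the lemma. ∎

**Lemma 4.** Let $w=2^s$ and suppose $\mathrm C(2^i,D)$ holds for $0\le i\le s$. Put $K_w=25\sum_{i=0}^s\tau_{2^i}$. Then for $k\ge K_w$,
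$$f(x_k)-f^*\le50H_w/\rho .$$
In the standard case, also $f(y_k)-f^*\le202H_w/\rho$. The conclusions at time $k$ use the hypotheses only up to time $k$.

*Proof.* We show by induction on $s$ that $E_k^w\le100H_w$ for $k\ge K_w$.

For $w=1$ and $k\ge1$ we have $|\Delta_k|\le2D$ and $|y_{k-1}-x^*|\le3D$. Lemma 1(a) with $u=x^*$ gives $E_k^1\le13D^2+2\rho\delta\le100H_1$.

For $w\ge2$ let $l=\lceil K_{w/2}\rceil+w/2\le K_{w/2}+\tau_w$. Since $q_j$ is nonincreasing,
$$E_l^w\le E_l^{w/2}+E_{l-w/2}^{w/2}\le200H_{w/2}\le800H_w .$$
If $k\ge K_w$, then $k-l\ge24\tau_w$, and Lemma 3 gives $E_k^w\le(6400e^{-6}+49)H_w\le100H_w$. This proves the first bound.

In the standard case, smoothness and $|\nabla f(x_k)|^2\le2(f(x_k)-f^*)/\rho$ give
$$2\rho(f(y_k)-f^*)\le2e_k+2|y_k-x_k|^2 .$$
Moreover $|y_k-x_k|^2\le2\sum_{j\le w}c_j|\Delta_{k+1-j}|^2+2D^2/w^2$, and $c_j\le q_{j-1}$. Hence $2\rho(f(y_k)-f^*)\le4E_k^w+4H_w\le404H_w$. ∎

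**Theorem 1.** Let $1<\alpha<2$, assume (6), and run the FOGM from any history. Suppose $x^*$ and all $x_j$ with $j\le k$ lie in a set of diameter $D$. Then for $k\ge1$,

$$f(x_k)-f^*\le\min_{1\le m\le k}\left\{\frac{10^6D^2}{\rho\,((2-\alpha)m)^\alpha}+m\delta\right\}.\tag{8}$$

In the standard case, also

$$f(y_k)-f^*\le\frac{5\cdot10^6D^2}{\rho\,((2-\alpha)k)^\alpha}.\tag{9}$$

One may take $D=\operatorname{diam}\mathcal X$ or, in the standard case, $D=\operatorname{diam}\{f\le f(x_0)\}$.

*Proof.* By (4) and Lemma 1(b), $\mathrm C(w,D)$ holds up to time $k$ for every $w$. Also
$$K_w\le50w/\gamma,\qquad H_w\le2D^2w^{-\alpha}+\rho\delta w/\gamma .$$
If $\gamma m\ge50$, apply Lemma 4 with the power of two $w\in(\gamma m/100,\gamma m/50]$. For (9) take $m=k$.

If $\gamma m<50$, use $|y_j-x^*|\le2D$, which follows from Lemma 1(b) with $w=0$. Lemma 1(a) then gives $f(x_k)-f^*\le2D^2/\rho+\delta$. In the standard case, smoothness gives $f(y_k)-f^*\le2D^2/\rho$. These bounds suffice.

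The last sentence of the theorem follows from Lemma 2(a). ∎

**Remark 2.** A convex function on $\mathbb R^n$ with a unique minimizer, as assumed in [3], has bounded sublevel sets. The FOGM therefore minimizes every smooth function of this kind at the rate $O(k^{-\alpha})$.

**Remark 3.** Let $\mathcal X$ be bounded, and suppose the objective is replaced at an unknown time $k_0$. All earlier iterates form an admissible history, so (8) holds for the new objective with $k-k_0$ in place of $k$. The method does not need to detect the change.

**Corollary 1.** If $f$ is $L$-smooth and $\{f\le f(x_0)\}$ has diameter $D<\infty$, the flow (1) satisfies
$$f(x(t))-\min f\le\frac{5\cdot10^6D^2}{((2-\alpha)t)^\alpha}\qquad(t>0).$$

*Proof.* Fix $t$. For large $k$ let $\varepsilon=t/k$ and run the standard case with $\rho=\varepsilon^\alpha$. Then $y_i=x_0-\varepsilon^\alpha\sum_{j=1}^ia_j\nabla f(y_{i-j})$, and $|\nabla f(y_i)|\le2LD$.

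The $a_j$ increase, so $|y_{i+1}-y_i|\le2LD\varepsilon^\alpha a_{i+1}=O(\varepsilon)$ for $i<k$. The polygons through the points $(i\varepsilon,y_i)$ are thus uniformly Lipschitz, and a subsequence converges uniformly as $k\to\infty$. Since $a_j\sim j^{\alpha-1}/\Gamma(\alpha)$, the limit solves (1), and by uniqueness it is $x(\cdot)$. Pass to the limit in (9). ∎

### C. Sharpness and the role of the diameter

For lower bounds take $L=n=y_0=1$. Let $Y_\sigma(z)=\sum y_kz^k$ be the generating function of (5) on $f(x)=\sigma x^2/2$, where $0<\sigma\le1$. As formal power series,

$$(1-z)\big(1+\sigma A(z)\big)Y_\sigma(z)=1.\tag{10}$$

**Lemma 5.** If a time-invariant method has a bounded rate of either kind, then $A$ is holomorphic in $|z|<1$ and takes no value in $(-\infty,-1]$ there.

*Proof.* Each $Y_\sigma$ has bounded coefficients and is holomorphic in the disc. By (10) with $\sigma=1$, $A$ extends meromorphically to the disc. By (10) for all $\sigma$, it omits $(-\infty,-1]$. Near a pole it would take every sufficiently large complex value, so it has no pole. ∎

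**Theorem 2.** Consider the FOGM in the standard case with $\rho=1/L$.

(a) It has a diameter rate $O(k^{-\alpha})$, and none that is $o(k^{-\alpha})$.

(b) It has a distance rate $O(k^{-(2-\alpha)})$, and none that is $o(k^{-(2-\alpha)})$.

(c) No time-invariant method has a distance rate $o(1/k)$.

*Proof.* The upper bound in (a) is (9). For (b), use (9) with $D=12Rk^{\alpha-1}$, which Lemma 2(b) permits.

Now let any time-invariant method have a bounded distance rate $r$. Put $r(0)=1/2$ and $\Sigma(z)=\sum_{k\ge0}\sqrt{2r(k)}\,z^k$. If $r(k)=o(k^{-\nu})$ with $0<\nu<2$, then

$$\Sigma(z)=o\big((1-z)^{\nu/2-1}\big)\qquad(z\uparrow1).\tag{11}$$

Fix $z\in(0,1)$ with $A=A(z)\ge2$, and set $\sigma=1/A$. On $\sigma x^2/2$ we have $|y_k|\le\sqrt{2r(k)A}$, so (10) gives

$$\frac1{1-z}\le2\sqrt A\,\Sigma.\tag{12}$$

Next use $f(x)=\frac\sigma2x^2+\frac{1-\sigma}2x_+^2$, where $x_+=\max(x,0)$. This function is convex and $1$-smooth, with minimizer $0$. Again $|y_k|\le\sqrt{2r(k)A}$. Let $Y=\sum y_kz^k$ and $Y_+=\sum(y_k)_+z^k\ge1$. By (5),
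$$Y=\frac1{1-z}-A\big(\sigma Y+(1-\sigma)Y_+\big).$$
Hence $A-1-\frac1{1-z}\le-2Y\le2\sqrt A\,\Sigma$. Adding (12) and using $A-1\ge A/2$ gives

$$\sqrt A\le8\Sigma.\tag{13}$$

For the FOGM, $A\sim(1-z)^{-\alpha}$. Thus (13) contradicts (11) with $\nu=2-\alpha$, which proves (b). Inequality (12) uses only quadratics, for which $D=2R$, so it also holds for a diameter rate after replacing $r$ by $4r$. It contradicts (11) with $\nu=\alpha$, which proves (a).

For (c), suppose $r(k)=o(1/k)$. By Lemma 5 and (10) with $\sigma=1$, we have $1+A\ge1/((1-z)\Sigma)\to\infty$. So (12) and (13) apply near $z=1$ and give $1/(1-z)\le16\Sigma^2$. This contradicts (11) with $\nu=1$. ∎

## IV. Modified FOGM

Theorem 1 reaches every exponent below two, with a constant that diverges as $\alpha\to2$. We now let the order of the memory vary with the lag and determine how far this can go.

Call a positive sequence $r$ *regular* if $k^{3/2}r(k)$ is nonincreasing and $k^2r(k)$ is nondecreasing. Put
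$$S(r)=\sum_{k\ge1}\frac1{k^2\sqrt{r(k)}} .$$
When $S(r)<\infty$, the modified FOGM is (2) with

$$c_j=\frac1{S(r)\,j^3\sqrt{r(j)}}\quad(j\ge2),\qquad c_1=1-\sum_{j\ge2}c_j.\tag{14}$$

The matching lower bound comes from the next lemma, which says that a time-invariant method has a finite amount of damping to share among all curvatures. It is in the spirit of Bode's sensitivity integral [12].

**Lemma 6.** Suppose a time-invariant method has a summable diameter rate. For $s>0$, run it on $\sigma x^2/2$ with $\sigma=1/(1+s^2)$ and $L=y_0=1$. Put $\psi_0=1$ and $\psi_k=y_k+y_{k-1}$ for $k\ge1$. Then
$$\int_0^\infty\phi(s)\,ds\le16\pi,\qquad\text{where}\quad\phi(s)=\frac{\sup_k\psi_k^2}{\sum_k\psi_k^2}.$$

*Proof.* By Lemma 5, the principal square root $h=\sqrt{1+A}$ is holomorphic in the disc, with $\operatorname{Re}h>0$ and $h(0)=1$. A holomorphic function with positive real part has finite radial limits almost everywhere on the circle [13]. Write these limits as $h=\eta+i\zeta$. By the mean value property and Fatou's lemma, $\int\eta\,dm\le1$, where $m$ is normalized arc length.

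By (10),
$$\Psi(z)=\sum_k\psi_kz^k=\frac{1+z}{1-z}\cdot\frac{1+s^2}{s^2+h(z)^2}.$$
Its coefficients are real and square summable. Hence $\Psi$ has radial limits in $L^2(m)$, and $\operatorname{Re}\Psi$ has Fourier series $\sum\psi_k\cos k\omega$. In particular $\sup_k|\psi_k|\le2\int|\operatorname{Re}\Psi|\,dm$.

On the circle $(1+z)/(1-z)$ is purely imaginary. So $|\operatorname{Re}\Psi|=|\Psi|\chi_s$ almost everywhere, where
$$\chi_s^2=\frac{(\operatorname{Im}h^2)^2}{|s^2+h^2|^2}=\frac{4\eta^2\zeta^2}{\big(\eta^2+(\zeta-s)^2\big)\big(\eta^2+(\zeta+s)^2\big)}\le\frac{4\eta^2}{\eta^2+(|\zeta|-s)^2}.$$
Cauchy–Schwarz and Parseval give $\phi(s)\le4\int\chi_s^2\,dm$. The last display gives $\int_0^\infty\chi_s^2\,ds\le4\pi\eta$. Tonelli's theorem completes the proof. ∎

**Theorem 3.** There are universal constants $c,C>0$ such that, for every regular $r$:

(a) if a time-invariant method has diameter rate $Br$ for a constant $B$, then $B\ge c\,S(r)^2$;

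(b) if $S(r)<\infty$, the modified FOGM with $\rho=1/L$ has diameter rate $C\,S(r)^2\,r$.

In particular, a diameter rate $O(r(k))$ is attainable if and only if $S(r)<\infty$.

*Proof.* (a) Since $S(Br)=S(r)/\sqrt B$, it suffices to bound $S(r)$ when $B=1$. In the setting of Lemma 6 we have $D=2$, so $y_k^2\le8(1+s^2)r(k)$. Regularity gives $\sum_{k\ge w}r(k)\le3w\,r(w)$. Hence
$$\sum_{k>w}\psi_k^2\le4\sum_{k\ge w}y_k^2\le96(1+s^2)\,w\,r(w).$$

Let $J(s)$ be the set of integers $w\ge1$ with $r(w)\le1$ and $s\le r(w)^{-1/2}$. For $w\in J(s)$ the right side is at most $192w$. Since $\sup_k\psi_k^2\ge1$, it follows that
$$\phi(s)\ge\frac1{w+1+192w}\ge\frac1{194w}.$$
Using the least element of $J(s)$, we obtain $\sum_{w\in J(s)}w^{-2}\le388\,\phi(s)$. Integrate over $s$ and apply Lemma 6:
$$\sum_{w:\,r(w)\le1}\frac1{w^2\sqrt{r(w)}}\le388\cdot16\pi .$$
The remaining terms add up to less than $2$. Thus $S(r)\le2\cdot10^4$.

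(b) The kernel (14) is unchanged when $r$ is rescaled, so assume $S(r)=1$. Put $\ell(k)=k\sqrt{r(k)}$. Then $\ell$ is nondecreasing, $\ell(k)k^{-1/4}$ is nonincreasing, and $\sum_k1/(k\ell(k))=1$. In particular $\ell\ge1$.

For $j\ge2$ the weights $c_j=1/(j^2\ell(j))$ decrease and add up to at most $1/2$. So (14) is a kernel, and $M_w\le\sum_jjc_j\le2$. Since $j^{9/4}c_j$ is nondecreasing for $j\ge2$,
$$q_w=\sum_{j>w}c_j\ge\tfrac45(w+1)c_{w+1}\qquad(w\ge1).$$
Lemmas 1(b) and 2(a) therefore give $\mathrm C(w,5D/4)$ for every $w$. Also
$$\tau_w\le\tfrac52(w+1)\ell(w+1)\le6w\ell(w),\qquad K_w\le300\,w\ell(w).$$

If $k\ge300\ell(k)$, take the largest power of two $w\le k/(300\ell(k))$. Then $k\ge K_w$, and Lemma 4 gives
$$f(y_k)-f^*=O(LD^2/w^2)=O(LD^2r(k))$$
with universal constants. Otherwise $r(k)>300^{-2}$, and the bound $f(y_k)-f^*\le2LD^2$ suffices. ∎

**Remark 4.** For $b\ge0$ the sequence $r(k)=k^{-2}(1+2b+\log k)^b$ is regular, and $S(r)<\infty$ exactly when $b>2$. So no time-invariant method has Nesterov's rate, or even the rate $k^{-2}\log^2k$. The rate $k^{-2}\log^{2+\varepsilon}k$ is attained for each $\varepsilon>0$.

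**Remark 5.** For $3/2\le\alpha<2$ the sequence $k^{-\alpha}$ is regular, with $S\ge2/(2-\alpha)$. Every time-invariant method with diameter rate $Bk^{-\alpha}$ therefore has $B\ge4c(2-\alpha)^{-2}$. By (9), the plain FOGM matches this up to a universal factor.

Storing the whole trajectory is unnecessary on a finite horizon. One can use several exponential averages, as in aggregated momentum [14].

**Corollary 2.** Fix an integer $N\ge0$. For $0\le i\le N$ let $\pi_i=2^{-i(\alpha-1)}-2^{-(i+1)(\alpha-1)}$. In the standard case, replace the first equation of (2) by
$$v_k^{(i)}=(1-2^{-i})v_{k-1}^{(i)}+2^{-i}\Delta_k,\qquad v_0^{(i)}=0,\qquad y_k=x_k+\sum_{i=0}^N\pi_iv_k^{(i)} .$$
Then $f(x_k)-f^*\le C_\alpha D^2/(\rho k^\alpha)$ for $1\le k\le2^N$, where $D=\operatorname{diam}\{f\le f(x_0)\}$ and $C_\alpha$ depends only on $\alpha$.

*Proof.* This is (2) with $c_j=\sum_i\pi_i2^{-i}(1-2^{-i})^{j-1}$. Thus
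$$q_w=2^{-(N+1)(\alpha-1)}+\sum_i\pi_i(1-2^{-i})^w .$$
Let $w\le2^N$ be a power of two. Keeping the first term and those with $2^i\ge2w$ gives $q_w\ge w^{1-\alpha}/4$. Moreover,
$$wc_{w+1}\le w^{1-\alpha}\sum_i(w2^{-i})^\alpha e^{-w2^{-i}}=O(w^{1-\alpha}),\qquad M_w\le\sum_{2^i<w}2^{i\gamma}+w^\gamma=O_\alpha(w^\gamma).$$
So $\mathrm C(w,C'D)$ holds with a universal $C'$, and $K_w=O_\alpha(w)$. Conclude from Lemma 4 as in Theorem 1. ∎

## V. Some extensions

We now turn to the two generalizations considered in [3]. The first allows any step size.

**Corollary 3.** Let $\mathcal X$ have diameter $D$, and let $f$ have a $p$-order Lipschitz continuous gradient with constant $\mu$, where $0<p<1$. For every $\rho>0$, the FOGM satisfies (8) with
$$\delta=\frac{(\rho\mu)^{2/(1-p)}}{2\rho}.$$
For a given $k$, choosing $\rho$ so that $(\rho\mu)^{2/(1-p)}=D^2k^{-1-\alpha}$ gives
$$f(x_k)-f^*\le C_\alpha\,\mu D^{1+p}\,k^{-(\alpha(1+p)+p-1)/2}.$$

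*Proof.* At distance $s$, the error of the linear approximation of $f$ is at most $\mu s^{1+p}/(1+p)$. The difference $\mu s^{1+p}/(1+p)-s^2/(2\rho)$ is largest at $s=(\rho\mu)^{1/(1-p)}$, where it is at most $\delta$. This proves (6). For the last bound take $m=k$ in (8). ∎

**Remark 6.** As $\alpha\to2$ the exponent tends to $(1+3p)/2$, the optimal exponent for first-order methods in high dimension [15]. The reduction to (6) is from [11], where the bound for Nesterov's method contains a term of order $k\delta$ that grows with time. Because of the minimum over $m$, the bound (8) never increases with $k$.

A $p$-order strongly convex function in the sense of [3] grows at least like $|x-x^*|^{1+p}$. The FOGM benefits from this growth without being given its parameters.

**Theorem 4.** In the standard case, let $\{f\le f(x_0)\}$ have diameter $D$. Suppose that $f(x)-f^*\ge\lambda|x-x^*|^{1+p}$ on this set, where $\lambda>0$ and $p\ge1$. Then the FOGM satisfies
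$$|x_k-x^*|^p\le\frac{C_{\alpha,p}\,D}{\rho\lambda k^\alpha}\qquad(k\ge1).$$

*Proof.* Let $d_0=\sup_k|\xi_k|\le D$, and assume $d_0>0$. Smoothness and the growth condition give $\rho\lambda d^{p-1}\le1$ for $0<d\le d_0$.

Suppose $|\xi_k|\le d\le d_0$ for all $k\ge l$. Let $w$ be the least power of two with $w^\alpha\ge900\cdot2^{1+p}d^{1-p}/(\rho\lambda)$, and put $m=\lceil w(2D/d)^{1/\alpha}\rceil$. By (4),
$$c_{m+1}D\le2\gamma m^{-\alpha}D\le\gamma w^{-\alpha}d\le q_wd/w .$$
For $1\le w'\le w$ and $k\ge l+m$, split the memory at $m$ and apply Lemma 1(b) to both parts:
$$\Big|\sum_{j>w'}c_j\Delta_{k+1-j}\Big|\le2d\,c_{w'+1}+c_{m+1}D\le\frac{3d\,q_{w'}}{w'} .$$
Thus $\mathrm C(w',3d)$ holds with time origin $l+m$. For $k\ge l+m+50w/\gamma$, Lemma 4 gives
$$f(x_k)-f^*\le\frac{900d^2}{\rho w^\alpha}\le\lambda(d/2)^{1+p},$$
and so $|\xi_k|\le d/2$.

This halving takes $O_{\alpha,p}\big((D/(\rho\lambda d^p))^{1/\alpha}\big)$ steps. For $d=d_0,d_0/2,\dots$ these bounds form a geometric sequence. Hence, for each such $d$, the inequality $d/2<|\xi_k|\le d$ implies $k^\alpha\le C_{\alpha,p}D/(\rho\lambda d^p)$. The theorem follows. ∎

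## VI. Illustrative examples

The examples are solved exactly. In each, $L=\rho=1$ and the method starts at rest from $1$.

**Example 1.** Let $f(x)=x_+^2/2$. The first gradient equals $1$, and all later ones vanish because $a_j>1$. Thus
$$y_k=1-a_k\sim-\frac{k^{\alpha-1}}{\Gamma(\alpha)} .$$
A single gradient carries the FOGM arbitrarily far, and the growth in Lemma 2(b) is attained. Giving the left branch a small curvature produces the function used in Theorem 2(b).

**Example 2.** Let $f(x)=\sigma x^2/2$ with $0<\sigma<1$. Then $x_{k+1}=(1-\sigma)y_k$, and by (10)
$$Y_\sigma(z)=\frac{(1-z)^{\alpha-1}}{\sigma+(1-\sigma)(1-z)^\alpha}.$$
If $y_k$ were $o(k^{-\alpha})$, we would have $Y_\sigma(z)-Y_\sigma(1)=o((1-z)^{\alpha-1})$, which is false. So the exponent in Theorem 4 is exact for $p=1$. This is a cost of the long memory: the FOGM does not converge linearly here, although GM does.

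**Example 3.** Let $\mathcal X=[-1,1]$. Suppose Nesterov's method, with momentum $k/(k+3)$, rests at a minimizer $x=1$ until time $k_0$. The objective then becomes $f(x)=x^2\sin^2\varphi/2$. Count steps from the change. As $k_0\to\infty$, the iterates tend to the solution of
$$x_{k+1}=\cos^2\varphi\,(2x_k-x_{k-1}),\qquad x_0=x_{-1}=1,$$
which is $x_k=\cos^k\varphi\,\cos k\varphi$. For $\varphi=\pi\lceil\sqrt k\rceil/k$ this gives $f(x_k)\sim\pi^2e^{-\pi^2}/(2k)$.

After a late change, Nesterov's method without a restart thus has a worst-case error of order at least $1/k$. By Remark 3, the FOGM has error $O(k^{-\alpha})$ uniformly in $k_0$.

## VII. Conclusion

An order $\alpha\in(1,2)$ in time gives the exact rate $k^{-\alpha}$ on smooth convex problems of bounded diameter, with one gradient per step and constant coefficients. If only the initial distance is bounded, the exact rate is $k^{-(2-\alpha)}$. Among all time-invariant methods, the attainable regular rates are those with $\sum_k k^{-2}r(k)^{-1/2}<\infty$, and an explicit kernel attains each of them.

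The lower bounds concern the class (5) at its evaluation points. We do not know whether the same series test governs all methods with predetermined time-varying coefficients that must recover from a change of objective at an unknown time.
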